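# THE COST OF UNBIASED SEQUENTIAL STOPPING, WITH APPLICATION TO SDE'S

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The randomized estimator of Rhee and Glynn for stochastic differential equations (SDEs) is unbiased, but the stopping rule with which they aim at a prescribed root mean square error (RMSE) $\epsilon$ makes it biased again. We determine the cost of avoiding this. We consider all sequential procedures that observe only iid replicates, of unknown variance $\sigma^2$, and that are exactly unbiased with RMSE at most $\epsilon$ whenever the density of the replicates, relative to a given finite variance law, is within $\delta$ of 1. As $\epsilon\to0$, we find the smallest worst-case excess of the expected sample size over $\sigma^2/\epsilon^2$. If the fourth moment is infinite, the excess diverges like an explicit truncated fourth moment, with upper and lower constants that tend to 1 as $\delta\to0$. Otherwise it converges to the supremum of kurtosis $-\,1\,+$ skewness$^2$. For the randomization chosen by Rhee and Glynn, and a scheme whose level differences have exact order $r$ in $L^2$ and $L^4$, the excess is of order $\epsilon^{2r-3}$ for $1/2<r<3/2$, logarithmic for $r=3/2$, and bounded for $r>3/2$.

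## 1 INTRODUCTION

Rhee and Glynn (2012) showed that randomizing the step size of a discretization scheme can remove its bias while retaining the square root convergence rate; see also McLeish (2011) and Rhee and Glynn (2015). This paper concerns the last step of their method, in which one decides how many replicates to generate.

Specifically, let $\alpha=Ek(X)$, where $X$ solves an SDE and $k$ is a path functional. Let $X_h$ be an approximation with step $h$, put $\Delta_i=k(X_{2^{-i}})-k(X_{2^{-(i-1)}})$, and let $N$ be an independent random variable with $\Pr(N\ge i)=2^{-\gamma i}$ for $i\geq 0$. If the scheme has strong order $r>1/2$ for $k$, and $1<\gamma<2r$, then
$$Z=k(X_1)+\sum_{i=1}^N2^{\gamma i}\Delta_i\tag{1}$$
has mean $\alpha$, finite variance $\sigma^2$, and finite expected work. Rhee and Glynn take $\gamma=r+1/2$. If $\sigma^2$ were known, the average of $\lceil\sigma^2/\epsilon^2\rceil$ replicates would be unbiased with RMSE at most $\epsilon$. Since it is unknown, they stop when the sample RMSE reaches $\epsilon$, and they point out that the output is then biased. We ask how many additional replicates are needed to have both properties exactly.

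The first-order theory of such rules goes back to Chow and Robbins (1965) and Glynn and Whitt (1992); Wu and Kawai (2025a) give a recent review. The traditional way to keep the output unbiased is to compute it from fresh data, as in Birnbaum and Healy (1960) and Wu and Kawai (2025b). The inequality of Wolfowitz (1947) gives the lower bound $\sigma^2/\epsilon^2$ on the expected sample size.

Two lines of second-order work are closest to ours. For the (generally biased) stopped sample mean, Chow and Martinsek (1982) proved bounded regret under higher moment conditions, and Woodroofe (1985) obtained local minimax lower bounds. For regular parametric models, there are sequential Bhattacharyya inequalities (see Koike 2001) and expansions for bias-corrected estimators (Okamoto, Amari and Takeuchi 1991). The constant in part b) below is of the kind that arises in that theory. To our knowledge, neither line gives the optimal excess under exact unbiasedness in a nonparametric class, or treats an infinite fourth moment. The latter case matters here, since it already occurs for the Milstein scheme in the first example of Rhee and Glynn.

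To state our result, let $Z_1,Z_2,\ldots$ be iid with law $Q$, mean $\alpha_Q$ and variance $\sigma_Q^2$. A *procedure* consists of an a.s. finite stopping time $T$ and an output $\hat\alpha$ computed from $Z_1,\ldots,Z_T$. Both may depend on $\epsilon$ and use independent randomization. Its *excess* is
$$e(Q)=E_QT-n_Q,\qquad n_Q=\sigma_Q^2/\epsilon^2 .$$
By Wald's identity, the excess expected work in generating replicates is $e(Q)$ times the mean work per replicate.

An error guarantee requires some restriction on $Q$ (compare Bahadur and Savage 1956). We fix a law $P$ with $0<\sigma_P^2<\infty$ and a number $\delta\in(0,1)$, and set
$$\mathcal U=\{Q\ll P:\ |dQ/dP-1|\le\delta\}.$$
A procedure is *valid* if $E_Q\hat\alpha=\alpha_Q$ and $\operatorname{var}_Q\hat\alpha\le\epsilon^2$ for every $Q\in\mathcal U$. Let $R(\epsilon)$ be the infimum of $\sup_{Q\in\mathcal U}e(Q)$ over valid procedures. With $Y=(Z-\alpha_P)^2/\sigma_P^2$, define
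$$H(x)=E_P(Y\wedge x)^2+2xE_P(Y-x)_+,$$
$$\Lambda(Q)=\frac{E_Q(Z-\alpha_Q)^4}{\sigma_Q^4}-1+\left(\frac{E_Q(Z-\alpha_Q)^3}{\sigma_Q^3}\right)^2 .$$

**Theorem.** *a) If $E_PZ^4=\infty$, then*
$$1-\delta\le\liminf_{\epsilon\to0}\frac{R(\epsilon)}{H(\delta n_P)}\le\limsup_{\epsilon\to0}\frac{R(\epsilon)}{H(\delta n_P)}\le\frac{1+\delta}{(1-\delta)^2}.$$
*b) If $E_PZ^4<\infty$, then $R(\epsilon)\to\sup_{Q\in\mathcal U}\Lambda(Q)$ as $\epsilon\to0$.*

The lower bounds assume nothing about the form of $T$ or $\hat\alpha$, and they allow the procedure to know $P$ and $\delta$. They do not cover biased procedures, or procedures that look inside the replicates, for instance by stratifying $N$ as in Vihola (2018).

Section 2 derives inequalities that every valid procedure satisfies, and Section 3 uses them to prove the lower bounds. Section 4 constructs a matching procedure. Section 5 applies the theorem to (1).

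## 2 THE BASIC INEQUALITIES

The idea is that unbiasedness ties $\hat\alpha$ to the raw sum of the replicates, and this makes every fluctuation of $T$ costly. The RMSE requirement nevertheless forces $T$ to respond to large replicates.

By an affine change of variables, we assume through Section 4 that $\alpha_P=0$ and $\sigma_P=1$. Write $n=\epsilon^{-2}$, and in Sections 2 and 3 write $E=E_P$. Then $Y=Z^2$, and on $\mathcal U$ we have $|\alpha_Q|\le\delta$ and $|\sigma_Q^2-1|\le\delta$. Let $\mathcal U^\circ$ consist of the laws with $\|dQ/dP-1\|_\infty<\delta$. In this section and the next, we consider a valid procedure with $R^*=\sup_{\mathcal U}e(Q)<\infty$.

We begin with a standard Hellinger estimate. For $Q,Q'\in\mathcal U$, put $L_j=\prod_{i\le j}(dQ'/dQ)(Z_i)$ and $d^2=E_Q(\sqrt{L_1}-1)^2$. Since $E_Q\sqrt{L_1}=1-d^2/2$, telescoping gives
$$1-E_Q\sqrt{L_{T\wedge l}}=\frac{d^2}{2}\sum_{j=0}^{l-1}E_Q\big[\sqrt{L_j};\,T>j\big].$$
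The variables $\sqrt{L_{T\wedge l}}$ are bounded in $L^2$, and $E_QL_T=1$. Letting $l\to\infty$ and applying Cauchy–Schwarz twice, we get
$$E_Q(\sqrt{L_T}-1)^2\le d^2\sum_{j\ge0}\sqrt{Q(T>j)\,Q'(T>j)}\le d^2\sqrt{E_QT\,E_{Q'}T}.\tag{2}$$

Next we prove Wolfowitz's inequality with its remainder term, without imposing regularity conditions. Let $Q\in\mathcal U^\circ$, let $g$ be bounded with $E_Qg=0$, and take $Q'=(1+tg)Q$, which lies in $\mathcal U$ for small $t$. Unbiasedness under $Q$ and $Q'$ gives
$$E_Q\left[(\hat\alpha-\alpha_Q)(\sqrt{L_T}+1)\cdot\frac{\sqrt{L_T}-1}{t}\right]=E_Q[Zg].$$
As $t\to0$, the first factor is bounded in $L^2$ and converges a.s., hence weakly, to $2(\hat\alpha-\alpha_Q)$. The second converges a.s. to $G/2$, where $G=\sum_{i\le T}g(Z_i)$.

In (2), we have $d^2/t^2\to E_Qg^2/4$. The sum there tends to $E_QT$, because it converges termwise and its tails are uniformly small, by Cauchy–Schwarz and $R^*<\infty$. The second moment of the second factor therefore has limit superior at most $E_QT\,E_Qg^2/4$. This equals $E_QG^2/4$ by Wald's second identity, so that factor converges in $L^2$. Consequently,
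$$E_Q[(\hat\alpha-\alpha_Q)G]=E_Q[Zg].$$
By Wald's second identity, both sides are continuous in $g\in L^2(Q)$, so we may take $g=Z-\alpha_Q$. Now set
$$D_Q=n_Q(\hat\alpha-\alpha_Q)-\sum_{i\le T}(Z_i-\alpha_Q).$$
Expanding the square, we conclude that for $Q\in\mathcal U^\circ$,
$$E_QD_Q^2=n_Q^2\operatorname{var}_Q\hat\alpha-2n_Q\sigma_Q^2+\sigma_Q^2E_QT\le\sigma_Q^2\,e(Q).\tag{3}$$

We now use (3) to show that the excess controls the fluctuations of $T$, with a constant close to 1. Fix $\eta\in(0,1/8]$ and a bounded $g$ with
$$Eg=0,\qquad Eg^2=1,\qquad \rho:=E[Zg]\ge1-\eta .$$
A standardized truncation of $Z$ has these properties. Fix $a>0$, and let $\pi$ be the density proportional to $(a^2-t^2)^4$ on $[-a,a]$. Let $f$ be a bounded function with $Ef=0$, which may depend on $\epsilon$. Put
$$Q_t=(1+f+tg)P,\qquad g_t=g/(1+f+tg),$$
and abbreviate the subscript $Q_t$ to $t$. Suppose that for $|t|\le a$,
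$$Q_t\in\mathcal U^\circ,\qquad|\sigma_t^2-1|\le\eta,\qquad E_tg_t^2\le1+\eta.\tag{4}$$
Below, $C$ may depend on $P,\delta,\eta,g,a$, but not on $f$, $\epsilon$ or the procedure.

Let $\bar E$ and $\|\cdot\|$ denote expectation and $L^2$ norm when $t$ is drawn from $\pi$ and the data from $Q_t$. Relative to Lebesgue measure and the law of the stopped data under $P$, the joint density is $\pi(t)\prod_{i\le T}(1+f+tg)(Z_i)$. Its logarithmic derivative is
$$\ell=\frac{\pi'(t)}{\pi(t)}+\sum_{i\le T}g_t(Z_i),$$
which is in $L^2$ by Wald's second identity. Define
$$\psi=\frac{T-n_t}{T+\eta n_t},\qquad F=\bar E[(T-n_t)\psi]=\bar E[\psi^2(T+\eta n_t)]<\infty .$$
We have $\partial_t\alpha_t=\rho$ and $|\partial_tn_t|\le Cn$. Hence
$$|\psi|+|\partial_t\psi|\le C,\qquad \bar E[\psi^2T]\le F,\qquad\|\psi\|^2\le CF/n .$$

As in the proof of the van Trees inequality (Gill and Levit 1995), we integrate by parts in $t$ with the data fixed. This gives $\bar E[\Phi\ell]=-\bar E[\partial_t\Phi]$ for $\Phi=\psi^2\ell$ and for $\Phi=D_t\psi$. All the integrands are integrable, and the boundary terms vanish because $\pi$ and $\pi'$ vanish at $\pm a$. The first choice yields
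$$\|\psi\ell\|^2=\bar E\Big[\psi^2\Big(\sum_{i\le T}g_t(Z_i)^2-(\log\pi)''\Big)\Big]-2\bar E[\psi\ell\,\partial_t\psi].$$
The inner sum is at most $(1+2\eta)T+W$, where
$$W=\sup_{j\ge0}\sum_{i\le j}\big(g_t(Z_i)^2-1-2\eta\big).$$
These summands are uniformly bounded and have mean at most $-\eta$. Hoeffding's inequality and a union bound over $j$ therefore give $E_tW\le C$. It follows that $\|\psi\ell\|^2\le(1+2\eta)F+C+C\|\psi\ell\|$, and so
$$\|\psi\ell\|\le\sqrt{(1+2\eta)F}+C.$$

For the second choice, note that $\partial_tD_t=\rho(T-n_t)+(\partial_tn_t)(\hat\alpha-\alpha_t)$. Thus
$$\rho F=-\bar E[D_t\psi\ell]-\bar E[D_t\,\partial_t\psi]-\bar E[(\partial_tn_t)(\hat\alpha-\alpha_t)\psi].$$
Put $\bar e=\int e(Q_t)\pi(t)\,dt$. By (3), $\|D_t\|^2\le(1+\eta)\bar e$. The last term is at most $Cn\epsilon\|\psi\|\le C\sqrt F$ in absolute value. Hence
$$\begin{aligned}(1-\eta)F&\le(1+2\eta)\sqrt{\bar eF}+C\sqrt{\bar e}+C\sqrt F\\&\le\left(\tfrac12+\eta\right)F+\left(\tfrac12(1+2\eta)^2+\eta\right)\bar e+C.\end{aligned}$$
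Since $\eta\le1/8$, we conclude that (4) implies
$$\int E_t\left[\frac{(T-n_t)^2}{T+\eta n_t}\right]\pi(t)\,dt\le(1+21\eta)\int e(Q_t)\,\pi(t)\,dt+C.\tag{5}$$

## 3 THE LOWER BOUND

*Infinite fourth moment.* Write $H=H(\delta n)$ and $H_0=E(Y\wedge\delta n)^2$. Then
$$H=2E[Y(Y\wedge\delta n)]-H_0\ge H_0\to\infty,$$
and $H=o(n)$ by dominated convergence. We may assume that $R^*\le H$, since otherwise there is nothing to prove.

We compare two laws that differ mainly in their tails. With $\eta$ and $g$ as above, put
$$f=\frac{1-\delta}{n}\big(Y\wedge\delta n-E(Y\wedge\delta n)\big),\qquad Q_t^\pm=(1\pm f+tg)P .$$
Here $|f|\le\delta-\delta^2$, and $f\to0$ pointwise as $\epsilon\to0$. By dominated convergence, we can fix $a$ so small that both families satisfy (4) for all small $\epsilon$. Denote their expectations by $E_t^\pm$ and their values of $n_Q$ by $n_t^\pm$. Since $n|E[fZ]|\le\sqrt{H_0}$,
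$$n_t^+-n_t^-=2nE[fY]-4nt\rho E[fZ]=2(1-\delta)E[Y(Y\wedge\delta n)]+O(\sqrt H).\tag{6}$$
On the other hand, their squared Hellinger distance satisfies
$$d^2=E\big(\sqrt{1+f+tg}-\sqrt{1-f+tg}\big)^2\le\frac{Ef^2}{1-\delta}\le\frac{(1-\delta)H_0}{n^2}.$$

We next bound how much the expected sample size can differ between the two laws. Let $\nu=n_t^+$ and $x=(T+\eta\nu)/((1+\eta)\nu)>0$. Then
$$T-\nu=(1+\eta)\nu(x-1),\qquad T-\nu-\frac{(T-\nu)^2}{T+\eta\nu}=(1+\eta)\nu\Big(1-\frac1x\Big).$$
For every $L\ge0$, the inequality $x+L/x\ge2\sqrt L$ gives
$$L(1-1/x)-(x-1)\le(\sqrt L-1)^2.$$
Take $L$ to be the stopped likelihood ratio of $Q_t^+$ to $Q_t^-$, multiply by $(1+\eta)\nu$, and integrate under $Q_t^-$. We have $\nu\le(1+\eta)n$, and $E_t^\pm T\le(1+2\eta)n$ for small $\epsilon$. Therefore (2) gives
$$E_t^+T-E_t^-T\le E_t^+\left[\frac{(T-\nu)^2}{T+\eta\nu}\right]+(1+5\eta)(1-\delta)H_0 .$$
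Combining this with (6), we find that uniformly in $t$,
$$e(Q_t^-)\ge e(Q_t^+)-E_t^+\left[\frac{(T-n_t^+)^2}{T+\eta n_t^+}\right]+(1-\delta)(1-5\eta)H-O(\sqrt H).$$
Integrating against $\pi$ and applying (5) to the family $Q_t^+$, we obtain
$$(1+21\eta)R^*\ge(1-\delta)(1-5\eta)H-O(\sqrt H).$$
The remainder does not depend on the procedure. Letting $\epsilon\to0$ and then $\eta\to0$ proves the lower bound in a).

*Finite fourth moment.* We first show that $\liminf R(\epsilon)\ge\Lambda(P)$. By (3), $R^*\ge0$, so we may assume that $\Lambda(P)>0$ and $R^*\le\Lambda(P)$.

Take $\eta$ and $g$ as before, fix a bounded nonzero $f$ with $Ef=0$, and put
$$Q_\theta=(1+uf+tg)P,\qquad\theta=(t,u)\in[-a,a]^2.$$
For small $a$, condition (4) holds for every $u$, with $uf$ in place of $f$. Let $\bar E$ now refer to the prior $\pi(t)\pi(u)$, and let $m=\lceil(1+2\eta)n\rceil$. On $\{T>m\}$, the ratio in (5) is at least a positive multiple of $n$. Hence $\bar E\,I(T>m)=O(1/n)$.

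The variable $I(T\le m)D_\theta$ is a polynomial in $\theta$ whose coefficients depend only on $Z_1,\ldots,Z_m$ and the randomization. We may therefore work with the fixed sample size density
$$\varrho=\pi(t)\pi(u)\prod_{i\le m}(1+uf+tg)(Z_i).$$
Put $\Xi=(\partial_t\partial_u\varrho)/\varrho$. Integrating by parts once in each variable, and using (3), gives
$$\big(\bar E[I(T\le m)\,\partial_t\partial_uD_\theta]\big)^2=\big(\bar E[I(T\le m)D_\theta\Xi]\big)^2\le(1+\eta)R^*\,\bar E\,\Xi^2.\tag{7}$$

We evaluate the two sides. Since $\alpha_\theta=t\rho+uE[fZ]$ is linear in $\theta$,
$$\partial_t\partial_uD_\theta=-2n\rho E[fZ](\hat\alpha-\alpha_\theta)-n\big(E[gY]E[fZ]+\rho E[fY]-4\alpha_\theta\rho E[fZ]\big).$$
The first term has $L^1$ norm $O(\sqrt n)$, and $\bar E\alpha_\theta=0$. The left side of (7) is thus
$$n^2\big(E[gY]E[fZ]+\rho E[fY]+o(1)\big)^2.$$

Let $g_\theta$ and $f_\theta$ be $g$ and $f$ divided by $1+uf+tg$. Both have mean zero under $Q_\theta$. The variable $\Xi$ equals $\sum_{i\ne j}g_\theta(Z_i)f_\theta(Z_j)$ plus terms involving $\pi'/\pi$, whose $L^2$ norm is $O(\sqrt m)$. Hence
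$$m^{-2}\bar E\,\Xi^2\to\iint\big(E_\theta g_\theta^2\,E_\theta f_\theta^2+(E_\theta [g_\theta f_\theta])^2\big)\pi(t)\pi(u)\,dt\,du .$$
Letting $\epsilon\to0$ and then $a\to0$ in (7), we get
$$\liminf_{\epsilon\to0}R(\epsilon)\ge\min\left\{\Lambda(P),\ \frac{(E[gY]E[fZ]+\rho E[fY])^2}{(1+\eta)(1+2\eta)^2\,\big(Ef^2+(E[fg])^2\big)}\right\}.$$
Now let $\eta\to0$, so that $g\to Z$ in $L^2$, and let $f\to Y-1$ in $L^2$. The ratio tends to $\Lambda(P)^2/\Lambda(P)=\Lambda(P)$, as claimed.

Every $Q\in\mathcal U^\circ$ has a neighborhood of the same form contained in $\mathcal U$, so the same argument gives $\liminf R(\epsilon)\ge\Lambda(Q)$. Finally, $\Lambda$ is continuous along the segment from $P$ to any point of $\mathcal U$. This proves the lower bound in b).

## 4 A PROCEDURE THAT ATTAINS THE BOUND

Our procedure combines three-stage sampling (Hall 1981) with the familiar device of sample splitting. The replicates are dealt into $J\ge3$ independent streams. The sample size of each stream is decided by the other streams, so that the pilot replicates can be reused in the output.

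The remaining parameters are a margin $b\ge0$ and a clipping level $c\in(0,\infty]$. Let $\lambda=1-1/J$ and $q=\lceil\epsilon^{-1/2}\rceil$, where $\epsilon<1$. Let $Z'$ denote $Z$ clipped to $[-c,c]$.

1. In each stream $j$, generate $q$ groups of $q$ replicates, and let $v_j$ be a median of the $q$ sample variances. Let $M_j$ be the integer in $[2,q^6]$ nearest to $\lambda v_j/(J\epsilon^2)$.
2. Generate $M_j$ more replicates in stream $j$, and let $V_j$ be the unbiased sample variance of their clipped values. Round $(V_j/\epsilon^2+b)/(J(J-1))$ randomly to an adjacent integer, preserving its mean. Let $K_j$ be the larger of the result and 1.
3. Put $T_j=\sum_{l\ne j}K_l$. Let $\bar Z_j$ be the average of the first $T_j$ unclipped replicates of stream $j$, extending the stream if necessary. Output $\hat\alpha=J^{-1}\sum_j\bar Z_j$.

The total sample size is $T=\sum_j\max(T_j,q^2+M_j)$. Because $T_j$ is independent of stream $j$, the output is exactly unbiased for every law with a finite mean.

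To analyze the procedure, fix $J$ and suppose that as $\epsilon\to0$,
$$c\to\infty,\qquad b=o(n),\qquad E_P(Z')^4=o(n).\tag{8}$$
In what follows, unmarked expectations are under $Q$, and all estimates are uniform in $Q\in\mathcal U$. Put
$$s^2=\operatorname{var}Z',\qquad m=\frac{s^2}{\epsilon^2}+b,$$
$$A=\frac{\operatorname{var}\big((Z'-EZ')^2\big)}{\sigma_Q^4},\qquad\beta=\frac{E[(Z-\alpha_Q)(Z'-EZ')^2]}{\sigma_Q^3}.$$
Since $Z^2$ is uniformly integrable over $\mathcal U$, we have $m\sim n_Q$. Also $\beta^2\le A=o(n)$. Call a quantity *negligible* if it is smaller than every power of $\epsilon$, and call an event negligible if its probability is.

*The sample size.* Fix $\zeta>0$. The uniform weak law within each group, and Hoeffding's inequality across groups, show that $\{|v_j-\sigma_Q^2|>\zeta\}$ is negligible. Since $2\le M_j\le q^6$, it follows that $EM_j^i\sim(\lambda n_Q/J)^i$ for each fixed integer $i$.

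The event $\{V_j<\sigma_Q^2-\zeta\}$ is also negligible. Indeed, $V_j$ is a U-statistic with kernel $(x-y)^2/2$, and it can only decrease if $c$ is lowered to a large fixed constant. Hoeffding's (1963) exponential inequality for bounded U-statistics then applies conditionally on $M_j$.

Thus, for any fixed $\zeta>0$, all the $K_j$ exceed $(1-\zeta)n_Q/(J(J-1))$ outside a negligible event. Because $\lambda<1$ and $q^2=o(n)$, the event $\{T_j<q^2+M_j\}$ is negligible too. Consequently, both $E[JT_1]$ and $ET$ equal $m$ up to negligible errors.

*The variance within a stream.* By symmetry,
$$\operatorname{var}\hat\alpha=\sigma_Q^2\,E\frac1{JT_1}+\lambda\operatorname{cov}(\bar Z_1,\bar Z_2).\tag{9}$$
The usual formula for the variance of a sample variance gives
$$\operatorname{var}V_1=A\sigma_Q^4\,E\frac1{M_1}+2s^4\,E\frac1{M_1(M_1-1)}.$$
Rounding adds at most $1/4$ to a variance, and taking the maximum with 1 cannot increase it. Hence
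$$\operatorname{var}(JT_1)=J^2(J-1)\operatorname{var}K_1\le(\lambda^{-2}+o(1))An_Q+O(1).$$
Apply the identity
$$\frac1x=\frac1\mu-\frac{x-\mu}{\mu^2}+\frac{(x-\mu)^2}{\mu^2x}$$
with $x=JT_1$ and $\mu=E[JT_1]$. Since $JT_1\ge1$ always, and $JT_1\ge(1-\zeta)n_Q$ outside a negligible event, we obtain
$$E\frac1{JT_1}\le\frac1m+\frac{\lambda^{-2}A+o(1+A)}{n_Q^2}.\tag{10}$$

*The covariance between streams.* Let $S_j$ be the sum of $Z-\alpha_Q$ over the first $q^2+M_j$ replicates of stream $j$. Given everything generated in steps 1 and 2, the variables $\bar Z_1-\alpha_Q$ and $\bar Z_2-\alpha_Q$ are independent. Outside a negligible event, their conditional means are $S_1/T_1$ and $S_2/T_2$.

In all cases, both the conditional mean and $S_j/T_j$ are bounded by the largest absolute centered partial sum among the first $2q^6$ replicates of stream $j$. These maxima are independent and have second moments $O(q^6)$, so the exceptional event contributes negligibly, by Cauchy–Schwarz.

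Put $K_*=K_3+\cdots+K_J$, so that $T_1=K_*+K_2$ and $T_2=K_*+K_1$. The pairs $(S_1,K_1)$ and $(S_2,K_2)$ are iid and independent of $K_*$. Up to a negligible error, therefore,
$$\operatorname{cov}(\bar Z_1,\bar Z_2)=E\phi^2,\qquad\phi=E\left[\frac{S_1}{K_*+K_1}\,\Big|\,K_*\right].$$
Since $ES_1=0$, we can write
$$\phi=-\frac{J^2}{n_Q^2}E[S_1(K_1-EK_1)(1+w)\mid K_*],\qquad1+w=\frac{(n_Q/J)^2}{(K_*+K_1)(K_*+EK_1)}.$$

For the main term, note that $V_1$ has conditional mean $s^2$ given step 1. Given also one replicate $Z$ from step 2, the conditional mean of $V_1-s^2$ is $((Z'-EZ')^2-s^2)/M_1$. Summing over replicates gives $E[S_1V_1]=\beta\sigma_Q^3$. Hence $E[S_1K_1]=\beta\sigma_Qn_Q/(J(J-1))$, up to a negligible error.

For the remainder, we claim that $E[S_1^2w^2]=o(n)$. Since $\operatorname{var}K_1=o(n^2)$, we have $w\to0$ in probability. Moreover, $w$ is bounded unless $K_*<n_Q/(4J)$. That event is negligible and independent of $S_1$, and $w=O(n^2)$ on it. Now split $Z-\alpha_Q$ into a bounded centered part and a centered part of variance at most $\zeta$. The corresponding parts of $S_1$ have fourth moment $O(n^2)$ and second moment $O(\zeta n)$, respectively. Since $\zeta$ is arbitrary, the claim follows.

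By conditional Cauchy–Schwarz, the remainder $E[S_1(K_1-EK_1)w\mid K_*]$ has second moment at most $\operatorname{var}K_1\,E[S_1^2w^2]=o((1+A)n^2)$. Thus
$$E\phi^2\le\frac{\sigma_Q^2\big(\lambda^{-2}\beta^2+o(1+A)\big)}{n_Q^2}.$$
Together with (9) and (10), this shows that under (8),
$$e(Q)=m-n_Q+o(1),$$
$$\frac{\operatorname{var}\hat\alpha}{\epsilon^2}\le1-\frac{m-n_Q}{m}+\frac{\lambda^{-2}(A+\beta^2)+o(1+A)}{n_Q}.\tag{11}$$

*The choice of parameters.* If $E_PZ^4<\infty$, take $c=\infty$. Then $m-n_Q=b$ and $A+\beta^2=\Lambda(Q)$. By (11), any fixed $b>\lambda^{-2}\sup_{\mathcal U}\Lambda$ gives a valid procedure for small $\epsilon$, with excess $b+o(1)$. Since $J$ is arbitrary, part b) follows. In this case the only information about the law that the procedure uses is an upper bound on $\Lambda$.

If $E_PZ^4=\infty$, take $c=\sqrt{\delta n}$. Put $\tau=nE_P(Y-\delta n)_+$, so that $H=H_0+2\delta\tau$. Since $|EZ-EZ'|\le E(Z^2-c^2)_+/(2c)$,
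$$n(\sigma_Q^2-s^2)=(1+o(1))\,nE_Q(Y-\delta n)_+ .$$
This lies between $(1-\delta)\tau-o(H)$ and $(1+\delta)\tau+o(H)$.

With $\Gamma=(1+\delta)/(1-\delta)^2$, we also have $A\le(\Gamma+o(1))H_0$. Splitting the expectation that defines $\beta$ at $|Z|=z\geq1$, we get
$$|\beta|\le C_z+C\big(H_0\,E_P[Z^2;|Z|>z]\big)^{1/2},$$
where $C_z$ does not depend on $\epsilon$ and $C$ depends only on $\delta$. Hence $\beta^2=o(H_0)$.

Now fix $\zeta>0$ and choose
$$b=(1+\delta)\tau+\lambda^{-2}\Gamma H_0+\zeta H.$$
Then (8) holds, and
$$\lambda^{-2}\Gamma H_0+\zeta H-o(H)\le m-n_Q\le\lambda^{-2}\Gamma H_0+2\delta\tau+\zeta H+o(H).$$
By (11), the left inequality makes the procedure valid for small $\epsilon$. The right inequality bounds its excess by $(\lambda^{-2}\Gamma+\zeta+o(1))H$. Since $J$ and $\zeta$ are arbitrary, the theorem is proved.

## 5 CONSEQUENCES FOR SDE'S

We now let $P$ be the law of (1), with $1<\gamma<2r$. Write $\asymp$ for equality up to positive constant factors. We assume that the scheme has exact order $r$, in the sense that
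$$k(X_1)\in L^4,\qquad\|\Delta_i\|_2\asymp\|\Delta_i\|_4\asymp2^{-ri}.\tag{12}$$
Let $Z^{(l)}$ be the right side of (1) with $N$ replaced by $l$, and put $x_l=2^{(\gamma-r)l}$. Then $\Pr(N=l)\asymp2^{-\gamma l}$ and $\|Z^{(l)}\|_4\le C\sum_{i=0}^lx_i$. If $\gamma<4r/3$, it follows that $EZ^4<\infty$.

Suppose instead that $\gamma\ge4r/3$, and put $p=\gamma/(\gamma-r)\in(2,4]$. Then
$$\Pr(N=l)\asymp x_l^{-p},\qquad\|Z^{(l)}-\alpha\|_4\le Cx_l,\qquad\|Z^{(l)}-Z^{(l-1)}\|_2\asymp x_l.$$
At least one of $Z^{(l)}-\alpha$ and $Z^{(l-1)}-\alpha$ therefore has $L^2$ norm of order $x_l$. By the Paley–Zygmund inequality, its absolute value exceeds a fixed multiple of $x_l$ with probability bounded away from zero. Since $H(x)\asymp E\min(Y^2,xY)$, these bounds give, as $x\to\infty$,
$$H(x)\asymp\sum_{l\ge0}x_l^{-p}\min(x_l^4,\,x\,x_l^2)\asymp\begin{cases}x^{2-p/2},&p<4,\\ \log x,&p=4.\end{cases}$$
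In particular, $EZ^4=\infty$. The theorem now yields the following.

**Corollary.** *Assume (12) and $1<\gamma<2r$, and fix $\delta\in(0,1)$. As $\epsilon\to0$, the optimal excess $R(\epsilon)$ is bounded if $\gamma<4r/3$, is of order $\log(1/\epsilon)$ if $\gamma=4r/3$, and is of order $\epsilon^{p-4}$ if $\gamma>4r/3$. For the choice $\gamma=r+1/2$, it is bounded exactly when $r>3/2$, and*
$$R(\epsilon)\asymp\epsilon^{2r-3}\qquad\text{for }1/2<r<3/2 .$$

In the polynomial case, knowing the strong order does not by itself exclude any law in $\mathcal U$. Indeed, Markov's inequality at each level gives $Q(|Z|>x)=O(x^{-p})$ for $Q\in\mathcal U$. Cut $Q$, in increasing order of $|Z|$, into pieces of masses $\Pr(N=l)$, and let $W_l$ have the normalized law of piece $l$, independently of $N$. Then $|W_l|\le Cx_l$. The initial term $W_0$ and the differences $2^{-\gamma l}(W_l-W_{l-1})=O(2^{-rl})$ turn (1) into $W_N$, whose law is $Q$. We do not claim that each such sequence arises from an SDE.

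As an example, take the geometric Brownian motion $dX=0.05X\,dt+0.2X\,dB$, $X(0)=1$, of Rhee and Glynn (2012). We use the Milstein scheme, $\gamma=3/2$, and the functional $k(x)=x(1)$ stated there. The ratio $X_h(1)/X(1)$ is a product of $1/h$ iid factors $1+\xi$, with $E\xi=O(h^2)$ and $\|\xi\|_8=O(h^{3/2})$. Burkholder's and Hölder's inequalities then give the usual bound $\|\Delta_i\|_4=O(2^{-i})$. Since $EX_h(1)=(1+0.05h)^{1/h}$, we also have $\|\Delta_i\|_2\ge|E\Delta_i|\asymp2^{-i}$.

Thus (12) holds with $r=1$. In this example, every valid procedure needs on the order of $1/\epsilon$ replicates beyond $\sigma^2/\epsilon^2$ somewhere in $\mathcal U$, and the procedure of Section 4 attains that order. Any $\gamma\in(1,4/3)$ makes the excess bounded, although changing $\gamma$ also changes $\sigma^2$ and the work per replicate. In general, under (12), some $\gamma\in(1,2r)$ gives a bounded excess if and only if $r>3/4$.
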